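# How Joint Must the Correlation Be? The Order of Separation Criteria in Nonnegative Least-Correlated Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nonnegative least-correlated component analysis ($n$LCA) separates $N$ dependent sources by minimizing a correlation function of all $N$ outputs at once. We ask whether a sum of terms, each involving only $k$ outputs, can do the same. The setting is noise-free with pure-source samples, and the terms are given by one continuous symmetric function. For arbitrarily correlated sources with at least $2N$ samples, such a criterion exists if and only if $k\ge N-1$. For $N=3$, the only valid sum of functions of single correlation coefficients is, up to affine rescaling, the sum of the three angles between the outputs. We then restrict the terms to functions of correlation coefficients and bound the source correlations by $\mu$. An explicit pairwise criterion is valid if $\mu\le 1/\sqrt{N+4}$, and for $N\ge4$ none is valid if $\mu>1/\sqrt{N-1}$. For every fixed $k\ge2$, the critical correlation level remains of order $N^{-1/2}$.

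**Index Terms**—Nonnegative blind source separation, joint correlation function, pairwise correlation coefficient, contrast function, source identifiability.

## 1 INTRODUCTION

A blind source separation method usually starts from a criterion whose optimizers are the sources. In independent component analysis (ICA), the criterion needs to inspect only two outputs at a time. Comon [1] showed that, when at most one source is Gaussian, pairwise independent outputs are already separated. For independent, well-grounded nonnegative sources, Plumbley [2] showed that whiteness and nonnegativity of the outputs suffice.

For dependent nonnegative sources, Wang, Chi, Chan, and Wang [3] introduced nonnegative least-correlated component analysis ($n$LCA). Nonnegative mixing of two signals raises their correlation coefficient. For $N>2$, however, they set the pairwise coefficients aside as unsuitable, without proving them so. They used instead a joint correlation function, the reciprocal of an $N$-dimensional volume, and proved that it identifies sources having pure-source samples. Volume criteria have since been justified under weaker assumptions [4], [5], [6], but they all couple the $N$ components in one determinant.

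Pairwise substitutes have long been in use. Examples are a sum of angular proximities between the edges of the scatter plot [7] and penalties on distances between endmembers [8], [9]. To our knowledge, it has not been asked whether *any* criterion made of small groups of signals can be exact, or how large the groups must be.

In this paper, we answer that question under the assumptions of [3], for continuous symmetric criteria. With enough samples, the least group size is exactly $N-1$. The lower bound allows the terms to use entire waveforms and to diverge as signals become linearly dependent. Hence pairwise sums succeed for three sources and fail for four or more, in contrast to ICA. We also determine how weakly correlated the sources must be for pairwise correlation coefficients to succeed: for $N\ge4$, the critical level lies between $1/\sqrt{N+4}$ and $1/\sqrt{N-1}$. Using the correlation matrices of groups of any fixed size gains at most a constant factor.

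Section 2 gives the model and defines the order of a criterion. Section 3 treats arbitrarily correlated sources, and Section 4 treats weakly correlated sources. Section 5 concludes, and the longer proofs are in the appendices.

## 2 PROBLEM FORMULATION

The following notation is used throughout.

| Symbol | Meaning |
|---|---|
| $N\ge3$, $L$ | Number of sources, number of samples |
| $e_i$ | $i$th unit vector |
| $\varrho(y,y')$ | Correlation coefficient $y^Ty'/(\Vert y\Vert\,\Vert y'\Vert)$, uncentered as in [3] |
| $y_I$ | The signals $y_i$, $i\in I$ |
| $\operatorname{conv}$, $\operatorname{cone}$ | Convex hull, conic hull |

The observations are $x_i=\sum_{j=1}^N a_{ij}s_j\in\mathbb R^L$, $i=1,\dots,N$. As in the identifiability theorem of [3], we assume:

- (A1) The sources $s_j$ are nonnegative.
- (A2) The matrix $\mathbf A=[a_{ij}]$ is nonnegative and nonsingular, with unit row sums.
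- (A3) Each source has a *pure-source sample*, at which it is positive and the other sources vanish.

A tuple $s=(s_1,\dots,s_N)$ satisfying (A1) and (A3) is called a *source set*.

A demixing matrix $\mathbf W$ is feasible if it is nonsingular, has unit row sums, and gives nonnegative outputs $y_i=\sum_j w_{ij}x_j$. Write $y=\mathbf Bs$ with $\mathbf B=\mathbf{WA}$. Reading the outputs at the pure-source samples shows that $\mathbf B$ is nonnegative. Conversely, every nonsingular nonnegative $\mathbf B$ with unit row sums arises from the feasible matrix $\mathbf{BA}^{-1}$. When such a $\mathbf B$ is not a permutation matrix, we call $\mathbf Bs$ a *proper mixture* of $s$.

**Definition 1.** A *criterion of order $k$* is a function

$$\Phi(y_1,\dots,y_N)=\sum_{|I|=k}\varphi(y_I),\tag{1}$$

where $\varphi$ is real-valued, symmetric, and continuous on the linearly independent $k$-tuples in $\mathbb R_+^L$. It is a *correlation criterion* if $\varphi$ depends only on the $k\times k$ matrix of correlation coefficients, through the same function for every $L$.

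**Definition 2.** A criterion is *valid* for a class of source sets if $\Phi(y)>\Phi(s)$ for every $s$ in the class and every proper mixture $y$ of $s$.

Validity says that the minimizers over feasible demixing matrices are exactly the sources, in some order. The joint correlation function of [3] is a valid criterion of order $N$. Lower-order terms can be distributed among the $k$-subsets containing them, so (1) also covers sums of terms of order at most $k$.

## 3 ARBITRARILY CORRELATED SOURCES

For $L\ge2N$, let $\Sigma=\operatorname{conv}\{e_1,\dots,e_N\}\subset\mathbb R^L$. Affine and linear independence coincide for points of $\Sigma$. Note that (1) is defined whenever every $k$ of its arguments are independent. Our starting point is that a valid criterion cannot notice the motion of one signal inside the convex hull of the others.

**Lemma 1.** *Let $L\ge2N$, and let $\Phi$ have order $k\le N-1$ and be valid for all source sets of length $L$. Let $p_2,\dots,p_N\in\Sigma$ and $p_1,p_1'\in\operatorname{conv}\{p_2,\dots,p_N\}$. Then*

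$$\Phi(p_1,p_2,\dots,p_N)=\Phi(p_1',p_2,\dots,p_N),$$

*provided that every $k$ points in each tuple are independent.*

**Proof.** For $0<\eta<1$, the signals $s_j=(1-\eta)p_j+\eta e_{N+j}$ form a source set. Write $p_1'=\sum_{j\ge2}\beta_jp_j$ as a convex combination. Replacing $s_1$ by $\eta s_1+(1-\eta)\sum_{j\ge2}\beta_js_j$ gives a proper mixture, and so increases $\Phi$. Letting $\eta\to0$ shows that the right side is at least the left side. Now exchange $p_1$ and $p_1'$. □

### 3.1 Case of $k\le N-2$: No Valid Criterion

**Theorem 1.** *If $L\ge2N$, no criterion of order $k\le N-2$ is valid for all source sets of length $L$.*

Appendix A contains the proof. Lemma 1 forces mixed differences of $\varphi$ to vanish locally on each hyperplane section of $\Sigma$. When $k\le N-2$, the positions at which one argument becomes dependent on the others have codimension at least two in that section. They can be bypassed, so the local identities become global and make $\varphi$ constant.

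The theorem covers the sum of the joint correlation functions of all $k$-subsets, as well as sums of continuous pairwise dependence measures. Continuity cannot be dropped. Indeed, a nonsingular nonnegative $\mathbf B$ has positive entries along some permutation, so by (A3) the total number of nonzero samples strictly increases under proper mixing.

Theorem 1 also applies to enclosing-simplex methods with at least $2N$ spectral bands. Suppose a penalty always prefers a simplex of independent nonnegative spectra to every larger nonnegative simplex containing it. Its negative is then valid. Hence no penalty of the form (1) with $k\le N-2$, such as the sum of squared distances in [8], can replace the volume in all cases, even with pure pixels.

### 3.2 Case of $k=N-1$: A Solid-Angle Criterion

For independent signals with correlation matrix $\mathbf R$, define

$$\omega(y_1,\dots,y_k)=\frac{\sqrt{\det\mathbf R}}{(2\pi)^{k/2}}\int_{\mathbb R_+^k}e^{-b^T\mathbf Rb/2}\,db .$$

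This is the fraction of the directions in their span that lie in their conic hull. For two signals it equals $\arccos\varrho/(2\pi)$. The next result is the classical monotonicity of spherical surface area. We include the usual Crofton argument [10] because strictness is needed.

**Theorem 2.** *The correlation criterion $\Phi(y)=-\sum_{|I|=N-1}\omega(y_I)$ is valid for all source sets.*

**Proof.** Work in the $N$-dimensional span of the sources. Let $y$ be any basis of it, let $C=\operatorname{cone}(y)$, and let $\Pi$ be a uniformly random two-dimensional subspace. Its intersection with the span of a facet of $C$ is a uniformly random line in that span. Thus $\Pi$ meets the facet $\operatorname{cone}(y_I)$ outside the origin with probability $2\omega(y_I)$.

Almost surely, $\Pi\cap C$ is either $\{0\}$ or a planar sector whose two boundary rays lie in the relative interiors of two different facets. Taking the expected number of facets met gives

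$$-\Phi(y)=\Pr\big(\Pi\cap C\ne\{0\}\big).\tag{2}$$

If $y$ is a proper mixture of $s$, then $C\subsetneq\operatorname{cone}(s)$. Choose $v\notin C$ in the interior of $\operatorname{cone}(s)$. Take a linear functional that is nonnegative on $C$ and negative at $v$. Adding a suitable functional that is positive on $\operatorname{cone}(s)\setminus\{0\}$ gives one that vanishes at $v$ and is positive on $C\setminus\{0\}$. Its kernel contains a two-dimensional subspace through $v$. That subspace and all nearby ones meet the interior of $\operatorname{cone}(s)$ and miss $C\setminus\{0\}$. By (2), $\Phi(y)>\Phi(s)$. □

For $L\ge 2N$, the least order of a criterion valid for all source sets is therefore $N-1$. For three sources, this criterion is pairwise and essentially unique.

**Proposition 1.** *Let $N=3$. A correlation criterion of order two is valid for all source sets if and only if $\varphi(\varrho)=a-b\arccos\varrho$ with $b>0$.*

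**Proof.** Sufficiency follows from Theorem 2. For necessity, put $f(\theta)=\varphi(\cos\theta)$ and apply Lemma 1 to points of the segment $[e_1,e_2]$. Moving the middle point to the angle bisector gives

$$f(\alpha)+f(\beta)=2f\big((\alpha+\beta)/2\big),\qquad \alpha,\beta>0,\quad\alpha+\beta\le\pi/2 .$$

By continuity, $f$ is affine on $(0,\pi/4]$. Taking $\alpha$ small extends the same formula to every $\beta<\pi/2$, and continuity extends it to $\pi/2$. Theorem 2 then fixes the sign of $b$. □

## 4 WEAKLY CORRELATED SOURCES

The proof of Theorem 1 uses nearly dependent sources, so low orders might suffice for less extreme ones. Let $\mathcal S(\mu)$ be the class of source sets, of any length, with $\varrho(s_j,s_l)\le\mu$ for all $j\ne l$. Define the *critical level*

$$\mu^\star(N,k)=\sup\{\mu\in[0,1]:\text{some correlation criterion of order }k\text{ is valid for }\mathcal S(\mu)\}.$$

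Correlation criteria ignore scaling, so signals are normalized to unit length in this section.

### 4.1 A Valid Pairwise Criterion

**Theorem 3.** *The criterion*

$$\Phi(y)=\sum_{i<l}\max\big\{\varrho(y_i,y_l),\ (N+4)\,\varrho(y_i,y_l)^3\big\}\tag{3}$$

*is valid for $\mathcal S(\mu)$ with $\mu=1/\sqrt{N+4}$.*

The idea is to round each output to a random source. For a unit vector $y=\sum_jb_js_j$ with $b_j\ge0$, put

$$g_j=y^Ts_j,\qquad P_j=b_jg_j .\tag{4}$$

Then $\sum_jP_j=\|y\|^2=1$. Since $g_j\ge b_j$, the distribution $P$ has the same support as $b$. Write $R_{jl}=s_j^Ts_l$.

**Lemma 2.** *Let $s\in\mathcal S(\mu)$. Let $y,y'\in\operatorname{cone}(s)$ be unit vectors with correlation $\varrho$ and distributions $P,P'$ given by (4). Put*

$$U=\sum_jP_jP_j',\qquad V=\sum_{j\ne l}P_jP_l'R_{jl},\qquad\kappa=1-\tfrac12(2\mu+\varrho)^2 .$$

*Then $U\le\varrho^2$, $V\le\varrho$, and $\kappa U+\varrho V\le\varrho^2$.*

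Lemma 2 is proved in Appendix B.

**Proof of Theorem 3.** Let $D=(N-\frac12)\mu$. Consider two outputs with correlation $\varrho>0$, and put $\sigma=\max\{\varrho,\mu\}$. Then

$$D\varrho-\kappa\le(N-\tfrac12)\sigma^2+\tfrac92\sigma^2-1=\sigma^2/\mu^2-1,$$

and the right side is nonnegative. Lemma 2 gives

$$DU+V\le\varrho+(D\varrho-\kappa)\frac U\varrho\le\frac{\varrho\,\sigma^2}{\mu^2}=\max\{\varrho,(N+4)\varrho^3\}.\tag{5}$$

The resulting bound on $DU+V$ also holds for $\varrho=0$, when $U=V=0$.

Draw independent labels $J_1,\dots,J_N$, where $J_i$ has the distribution (4) of $y_i$. Define

$$E(J)=\sum_{i<l}c(J_i,J_l),\qquad c(j,j)=D,\quad c(j,j')=R_{jj'}\ \ (j\ne j').$$

Summing (5) over the pairs of outputs gives $\Phi(y)\ge\mathbb E[E(J)]$.

If $J$ is a permutation, then $E(J)=\sum_{j<l}R_{jl}=\Phi(s)$. Otherwise, replace one occurrence of a repeated label by an unused label. This removes at least $D$ from $E$ and adds at most $(N-1)\mu<D$. Repeating the step leads to a permutation, so $E(J)>\Phi(s)$.

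Hence $\Phi(y)\ge\Phi(s)$, with equality only if $J$ is almost surely a permutation. In that case the $N$ distributions have disjoint supports. Each support is then a single label, and $y$ is a reordering of $s$. □

### 4.2 Case of $k=2$: The Converse

Both converse results use the following configuration. One source is the *hub*. Some of the others form $d$ *clusters* of sizes $n_1,\dots,n_d\ge0$. Two members of the same cluster have correlation $r\in(0,1)$, and the hub has correlation $z_a\ge0$ with every member of cluster $a$. All other correlations between distinct sources are zero. Put

$$w_a=\frac{n_a}{1+(n_a-1)r},\qquad Q(z)=\sum_aw_az_a^2,\qquad\tau_a(z)=\frac{z_a}{\sqrt{1-Q(z)}}.$$

For a nonempty cluster, $1\le w_a\le1/r$.

**Lemma 3.** *If $Q(z)<1$, the configuration is realized by a source set. Suppose also that $Q(z')<1$ and that $\tau_a(z')\ge\tau_a(z)$ for all nonempty clusters, strictly for at least one. Then a proper mixture of that source set realizes the configuration with $z'$ in place of $z$.*

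**Proof.** Give every source a private sample. Give each cluster one sample on which its members equal $\sqrt r$. Give each member a further sample of height $\sqrt{1-r-\eta}$, and let its private sample have height $\sqrt\eta$. Sources other than the hub that belong to no cluster consist of their private sample alone.

Let $v_a$ be the sum of the members of cluster $a$ with their private samples deleted. Outside its own private sample, let the hub equal

$$\sum_a\frac{z_av_a}{1-\eta+(n_a-1)r}.$$

This vector has the required inner products with the other sources. Its squared norm tends to $Q(z)<1$ as $\eta\to0$. For small $\eta$, a positive private sample therefore completes it to a unit vector.

Next, let $u_a$ be the sum of the members of cluster $a$, divided by $1+(n_a-1)r$. The projection of the hub onto the span of the other sources is $\sum_az_au_a$, with squared norm $Q(z)$. The hub is thus a positive multiple of $e+\sum_a\tau_a(z)u_a$, where $e$ is a unit vector orthogonal to the other sources. Raising the $\tau_a$ amounts to adding a nonnegative combination of those sources to the hub and rescaling. □

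**Theorem 4.** *If $N\ge4$ and $\mu>1/\sqrt{N-1}$, no correlation criterion of order two is valid for $\mathcal S(\mu)$. This holds even without continuity of $\varphi$.*

**Proof.** Suppose that one is valid. Use two clusters, of sizes $1$ and $N-2$. Since $w_2<N-2$, we have $Q(r,r)<1$ at $r=1/\sqrt{N-1}$. Fix a slightly larger $r<\mu$ for which this still holds. Take $\delta>0$ so small that $r+\delta<\mu$ and $Q(r+\delta,r+\delta)<1$. Lemma 3 with $z_2=z_2'=0$ shows that $\varphi$ is increasing on $[0,r+\delta]$.

Split $[r,r+\delta]$ into $N-2$ equal intervals. Let $c$ be the right endpoint of one on which $\varphi$ increases most, so that

$$\varphi(r+\delta)-\varphi(r)\le(N-2)\Big[\varphi(c)-\varphi\Big(c-\frac{\delta}{N-2}\Big)\Big].\tag{6}$$

Set

$$z=(r,c),\qquad z'=(r+\delta,\theta c),\qquad\theta=\sqrt{\frac{1-(r+\delta)^2}{1-r^2}}.$$

Then $1-Q(z')=\theta^2(1-Q(z))$. Hence $\tau_2$ is unchanged and $\tau_1$ increases, so $z'$ describes a proper mixture of a source set in $\mathcal S(\mu)$. Because $r^2>1/(N-1)$, for small $\delta$ we have

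$$c-\theta c\ge r(1-\theta)=\frac{r^2}{1-r^2}\,\delta+o(\delta)>\frac{\delta}{N-2}.$$

The change in $\Phi$ is $\varphi(r+\delta)-\varphi(r)-(N-2)[\varphi(c)-\varphi(\theta c)]$. By (6) it is nonpositive, contradicting validity. □

### 4.3 Case of Any Fixed $k$

**Theorem 5.** *Let $k\ge2$, $0<\mu\le1/(4k)$, and $N\ge65k^3/\mu^2$. Then no correlation criterion of order $k$ is valid for $\mathcal S(\mu)$.*

Appendix C contains the proof. The sources used there are far from linearly dependent. They have $r\le1/8$ and $Q\le1/2$, so the smallest eigenvalue of their correlation matrix is at least $(1-r)(1-\sqrt Q)>1/4$.

Table 1 collects the bounds. Its last line follows from Theorem 3 and from Theorem 5 with $\mu^2=65k^3/N$.

**TABLE 1. The Critical Correlation Level**

| Order | Range | Critical level |
|---|---|---|
| $k\ge N-1$ | $N\ge3$ | $\mu^\star=1$ |
| $k=2$ | $N\ge4$ | $1/\sqrt{N+4}\le\mu^\star\le1/\sqrt{N-1}$ |
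| $k\ge2$ | $N\ge1040k^5$ | $1/\sqrt{N+4}\le\mu^\star\le\sqrt{65k^3/N}$ |

## 5 CONCLUSIONS

We have determined how many signals a continuous symmetric $n$LCA criterion must couple in the noise-free model with pure-source samples. For arbitrarily correlated sources and $L\ge2N$, the answer is $N-1$, so the joint correlation function is within one of the least possible order. Correlation criteria of any fixed order $k\ge2$ can be valid up to source correlations of order $N^{-1/2}$ and no further. Among the pairwise ones, (3) reaches the critical level up to a factor $1+O(1/N)$.

The exact value of $\mu^\star(N,2)$ for $N\ge4$ and the growth of $\mu^\star(N,k)$ with $k$ remain undetermined. Our results concern global minimizers, and they do not address noise or the convergence of algorithms.

## APPENDIX A

## PROOF OF THEOREM 1

Suppose that $\Phi$ is valid. Let $\Omega$ be a nonempty section of the relative interior of $\Sigma$ by a hyperplane of its affine hull. It is convex, relatively open, and of dimension $N-2\ge k$.

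A *$j$-box* $X$ is a list of $j$ pairs $(p_i^0,p_i^1)$ of points of $\Omega$ whose $2^j$ corners $p^\epsilon=(p_1^{\epsilon_1},\dots,p_j^{\epsilon_j})$ are all independent tuples. A *completion* of $X$ is a tuple $u\in\Omega^{k-j}$ such that every $(p^\epsilon,u)$ is independent. A generic $u$ completes any given finite family of $j$-boxes. Put

$$\Delta(X;u)=\sum_{\epsilon\in\{0,1\}^j}(-1)^{\epsilon_1+\dots+\epsilon_j}\varphi(p^\epsilon,u).$$

We prove that all these differences vanish, by downward induction on $j=k,\dots,1$.

1. *The completion is irrelevant.* There is nothing to prove for $j=k$. For $j<k$, changing one entry of $u$ changes $\Delta(X;u)$ by the difference over a $(j+1)$-box, which is zero by induction. Any two completions can be changed, one entry at a time and through completions, into a common generic one.

   We may therefore write $\Delta(X)$. This quantity is additive in each pair. If $(p,p'')$ is split into $(p,p')$ and $(p',p'')$, and both results are boxes, then their differences add up to $\Delta(X)$.

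2. *Small boxes have zero difference.* Given independent $p_1,\dots,p_j\in\Omega$, extend them to an affine basis $p_1,\dots,p_{N-1}$ lying in $\Omega$. For small $t>0$, put

   $$p_N=p_1+t\sum_{i=2}^{N-1}(p_1-p_i)\in\Omega .$$

   Every $N-1$ of these $N$ points are independent, and $p_1$ lies in the relative interior of $\operatorname{conv}\{p_2,\dots,p_N\}$. Both properties persist under small perturbations within $\Omega$.

   Let $X$ have all its corners sufficiently close to $(p_1,\dots,p_j)$. By Lemma 1, the alternating sum of $\Phi(p^\epsilon,p_{j+1},\dots,p_N)$ over the corners is zero. In that sum, the terms of (1) with $I\not\supseteq\{1,\dots,j\}$ cancel. Each of the other $\binom{N-j}{k-j}$ terms contributes $\Delta(X)$. Thus $\Delta(X)=0$.

3. *All boxes have zero difference.* We prove the following by induction on $m=0,\dots,j$. Fix $m$ pairs and points $p_{m+1},\dots,p_j$ such that the resulting $2^m$ tuples are independent. Then $\Delta(X)=0$ whenever $X$ starts with these $m$ pairs and its remaining pairs lie in sufficiently small neighborhoods of $p_{m+1},\dots,p_j$.

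   The case $m=0$ is step 2. For $m\ge1$, consider the positions of the $m$th point that would make one of the tuples dependent. They lie in finitely many flats, each spanned by $j-1$ points and so of dimension $j-2\le\dim\Omega-2$. Hence a path in $\Omega$ joins $p_m^0$ to $p_m^1$ and avoids these flats.

   Apply the statement for $m-1$ at each point of the path. By compactness, the path can be cut into finitely many pieces, each within one of the neighborhoods obtained for the $m$th point. Intersect the corresponding finitely many neighborhoods of $p_{m+1},\dots,p_j$. Each piece then gives a box with zero difference, and additivity proves the statement for $m$. The case $m=j$ completes the downward induction.

For $j=1$, we have shown that $\varphi$ agrees on independent $k$-tuples in $\Omega$ that differ in one entry. Any two such tuples in the relative interior of $\Sigma$ involve at most $k+1\le N-1$ points, and so lie in a common section $\Omega$. Passing through generic tuples shows that $\varphi$ is constant on the independent $k$-tuples in the relative interior of $\Sigma$. By continuity, it is constant on those in $\Sigma$.

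Consequently, $\Phi$ takes the same value at the source set $(e_1,\dots,e_N)$ and at all its proper mixtures. This contradicts validity. □

## APPENDIX B

## PROOF OF LEMMA 2

Primes denote the quantities (4) for $y'$. Regard an ordered pair $e=(j,l)$ as an arc from $j$ to $l$, with weight $T_e=b_jR_{jl}b_l'\ge0$. The total weight is $\varrho$. The weight leaving $j$ is $b_jg_j'$, and the weight entering $j$ is $g_jb_j'$.

Put $\gamma_{(j,l)}=g_jg_l'\in[0,1]$ for $j\ne l$, and $\gamma_e=0$ for loops. Let $\chi(e,f)$ equal one if $e$ ends where $f$ starts, and zero otherwise. Then

$$U=\sum_{e,f}T_eT_f\,\chi(e,f)\le\varrho^2,\qquad V=\sum_eT_e\gamma_e\le\varrho .$$

This also proves the third inequality if $\kappa\le0$. Assume now that $0<\kappa\le1$, and write

$$2(\varrho^2-\kappa U-\varrho V)=\sum_{e,f}T_eT_f\,h(e,f),\tag{7}$$

where

$$h(e,f)=2-\gamma_e-\gamma_f-\kappa\big[\chi(e,f)+\chi(f,e)\big].$$

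We have $h\ge0$ if both indicators vanish or if both arcs are loops. If exactly one arc is a loop, at most one indicator and at most one $\gamma$ are nonzero, so again $h\ge0$. Two cases remain.

1. *Opposite arcs, $e=(j,l)$ and $f=(l,j)$ with $j\ne l$.* Here $h\ge-2$ and $T_eT_f=R_{jl}^2T_{(j,j)}T_{(l,l)}$. This term is offset in (7) by the term of the ordered pair of loops $((j,j),(l,l))$, for which $h=2$.

2. *Consecutive arcs, $\{e,f\}=\{(m,j),(j,l)\}$ with $m,j,l$ distinct.* Exactly one indicator equals one, so it suffices to show that $\gamma_e+\gamma_f\le2-\kappa$. Put $v=g_ms_j+g_js_l$ and $q=g_mg_j$, so that $\gamma_e+\gamma_f=v^Ty'$.

   The Gram determinant of $y,s_m,s_j$ is nonnegative, which gives $g_m^2+g_j^2\le1+2\mu q$. Hence $\|v\|^2\le1+4\mu q$. Also $v^Ty=q+g_jg_l\ge q$, so $\|v-qy\|^2\le1+4\mu q-q^2$. Using $\sqrt{1+t}\le1+t/2$, we obtain

   $$v^Ty'\le\|v-qy\|+q\varrho\le1+(2\mu+\varrho)q-\tfrac12q^2\le1+\tfrac12(2\mu+\varrho)^2=2-\kappa .$$

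Therefore (7) is nonnegative. □

## APPENDIX C

## PROOF OF THEOREM 5

We use two devices from the theory of Boolean functions: symmetrization [11] and interpolation at perfect squares, as in [12].

Suppose that $\Phi$ is valid. Take the configuration of Section 4.2 with $d=2k$, $r=\mu$, and $z\in Z=(\mu/2,\mu)^d$. Put

$$\lambda=\mu^2/4,\qquad H=\lceil8/\lambda\rceil,$$

and allow cluster sizes $0\le n_a\le k^2H$. The hypotheses give $1+dk^2H\le N$ and $Q(z)\le d\mu\le1/2$. By Lemma 3, all these configurations occur in $\mathcal S(\mu)$.

Let $F(n,z)$ be the sum of the terms of $\Phi$ that involve the hub. The other terms do not depend on $z$. Group the terms by the numbers $m_a$ of signals taken from each cluster and the number $m_0$ taken from the unclustered sources. Each group has

$$\binom{N-1-\sum_an_a}{m_0}\prod_a\binom{n_a}{m_a}$$

equal terms, where $m_0+\dots+m_d=k-1$. Thus $F$ is a polynomial in $n$ of total degree at most $k-1$, with coefficients continuous in $z$.

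1. *Monotone directions.* Let $n_a\ge1$. By Lemma 3, $F$ is strictly increasing in $z_a$. We claim that it is also nondecreasing along $e_a-\lambda\mathbf 1$, where $\mathbf 1$ is the all-one vector. The derivative of $\log\tau_b$ in that direction is at least

   $$-\frac\lambda{z_b}+\frac{w_az_a-\lambda\sum_cw_cz_c}{1-Q}\ \ge\ -\frac\mu2+\frac{\mu/2-(\mu/2)Q}{1-Q}=0,$$

   so Lemma 3 proves the claim.

   Fix a nonzero, smooth, symmetric function $\psi\ge0$ with compact support in $Z$. Define the averaged derivatives

   $$G_a(n)=-\int_ZF(n,z)\,\frac{\partial\psi}{\partial z_a}\,dz .$$

   These are polynomials of total degree at most $k-1$, and relabeling the clusters permutes them. If $n_a=0$, then $F$ does not depend on $z_a$, so $G_a(n)=0$. Stieltjes integration by parts along the two monotone directions gives

   $$G_a(n)>0\quad\text{and}\quad G_a(n)\ge\lambda\sum_bG_b(n)\qquad\text{if }n_a\ge1.\tag{8}$$

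2. *A cluster of size one has little influence.* Let $g$ be a polynomial of degree at most $k$ with $g(0)=0$ and $g(i^2H)\ge0$ for $1\le i\le k$. In Lagrange's formula for $g(1)$ at the nodes $0,H,4H,\dots,k^2H$, the coefficient of $g(i^2H)$ has magnitude at most

   $$\frac1{i^2H}\prod_{1\le l\le k,\ l\ne i}\frac{l^2}{|l^2-i^2|}=\frac1{i^2H}\cdot\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le\frac2{i^2H}.$$

   Let the random variable $\xi$ equal $i^2H$ with probability proportional to $i^{-2}$, for $1\le i\le k$. Since $\sum_ii^{-2}<2$,

   $$g(1)\le\frac4H\,\mathbb E[g(\xi)].\tag{9}$$

3. *The contradiction.* For $0\le j\le k$, let $n^{(j)}$ have its first $j$ entries equal to one and its other entries equal to independent copies of $\xi$. Put $p(j)=\mathbb E[G_d(n^{(j)})]>0$. By symmetry, $\mathbb E[G_b(n^{(j)})]=p(j)$ for every $b>j$.

   For $j<k$, the vector $n^{(j+1)}$ has at least $k$ random entries. Applying (8), and then (9) in coordinate $j+1$, gives

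   $$\lambda k\,p(j+1)\le\mathbb E[G_{j+1}(n^{(j+1)})]\le\frac4H\,p(j).$$

   Hence $p(j)\le(2k)^{-j}p(0)$ for $0\le j\le k$.

   On the other hand, use $d-1$ binary variables to record which of the first $d-1$ sizes are set to one, the others being independent copies of $\xi$. The expectation of $G_d$ is a symmetric multilinear polynomial of degree at most $k-1$ in these variables. It is therefore a polynomial of degree at most $k-1$ in their sum. Consequently, the $k$th finite difference of $p$ vanishes, and

   $$p(0)\le\sum_{j=1}^k\binom kjp(j)\le\Big[\Big(1+\frac1{2k}\Big)^k-1\Big]p(0)<p(0).$$

This contradiction proves the theorem. □
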